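\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks, allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\Dt}{\widetilde{D}}
\newcommand{\dt}{\widetilde{d}}
\newcommand{\Zt}{\widetilde{Z}}
\newcommand{\Ht}{\widetilde{H}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Gh}{\widehat{G}}
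\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the equivalence of peer and latent contagion in low-rank networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
Hayes and Levin showed that, in a low-rank random network, contagion along the
realized edges and contagion along their expectations lead to the same
asymptotic inference about peer effects. We give a short proof of their four
central limit theorems and of their equivalence theorem for projection
parameters. The central limit theorems all follow from one linear expansion of
two-stage least squares, in which the instruments need only be controlled in
norm. The projection theorem follows from replacing a single edge by its mean.
The argument also weakens the hypotheses: fourth moments take the place of
sub-gamma tails, and one lower bound on the expected degrees takes the place of
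a list of growth conditions.
\end{quote}

\section{Introduction}

A peer effect is defined relative to a network, and the network available to
the analyst is seldom exactly the one over which influence travels.
\citet{hayes2026} proposed to deal with this by smoothing, that is, by running
the usual instrumental variables regression on a low-rank approximation of the
adjacency matrix. Their justification compares two versions of the
autoregression
\begin{equation} \label{eq:model}
  Y = \one \beta_0 + W \beta_w + X \beta_x + \beta_y T Y + \eps ,
\end{equation}
in which $W$ holds observed covariates and $X$ holds latent positions. Under
\emph{peer contagion}, $T$ averages over the realized network. Under
\emph{latent contagion}, it averages over the expected network $XX^\top$. Each
version suggests an estimator, and Hayes and Levin prove that each estimator is
asymptotically normal about the true coefficients under each version (their
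Theorems 1--4). They also prove that the two population regressions agree to
within $o(n^{-1/2})$ (their Theorem 5).

The original argument has more than sixty lemmas. It compares feasible and
oracle versions of the instruments, the projections and the designs, pair by
pair, at the parametric rate. Here we prove all five theorems from six short
lemmas. The savings have three sources.

First, we substitute the model into the estimator before making any comparison.
The effect of using the wrong operator and estimated positions then collects in
one vector $r$, and the only delicate quantity is the inner product of $r$ with
vectors that do not depend on the edge noise. For everything else, including
the instruments, an error of norm $o_p(n^{1/4})$ is small enough.

Second, we never expand individual eigenvectors or eigenvalues. We show that
the adjacency matrix and its truncation satisfy the same three error bounds, so
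that one lemma on row normalization serves both estimators. The aligned
embedding is an explicit function of the truncation.

Third, we prove the projection theorem in a maximum norm, where every averaging
operator is a contraction. In that norm the response is a Lipschitz function of
the operator, and a leave-one-edge-out bound handles all of the required
moments under both models, with no expansion in powers of the operator.

Apart from textbook facts such as Weyl's inequality and the Lindeberg central
limit theorem, the only outside result we use is the bound of
\citet{latala2005} on the norm of a random matrix.

\subsection*{Notation}

For a matrix $B$, we write $B_i$ for its $i$-th row viewed as a column vector,
$B^+$ for its pseudoinverse, and $\|B\|$, $\|B\|_F$ and $\|B\|_\infty$ for its
spectral norm, Frobenius norm and largest absolute row sum. We set
$\sigma_{\min}(B) = \min_{\|x\|=1} \|Bx\|$. The all-ones vector is $\one$, and
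$\circ$ is the entrywise product. The \emph{row normalization} of $B$ is
$\diag(B\one)^{-1}B$, with zero rows left at zero. A random sequence
$a_n \ge 0$ is \emph{bounded below} if $1/a_n = O_p(1)$. Constants $C$ are
nonrandom, do not depend on $n$, and may differ between occurrences. We pass
from conditional moment bounds to $O_p$ bounds by Markov's inequality without
comment.

\section{Related work}

The models, the estimators and the theorems are due to \citet{hayes2026}, whose
proof is the only earlier one we know. Their analysis extends that of
\citet{hayes2025} for regression on the adjacency spectral embedding of
\citet{sussman2012}, and takes the oracle central limit theorem from
\citet{kelejian1998}. Projection parameters for regressions on network-derived
covariates are studied by \citet{li2025}. More recently, \citet{zhang2026}
analyze a quasi-likelihood estimator for latent contagion in a logistic latent
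space model, and \citet{lipaulawang2026} estimate spillovers after a low-rank
plus sparse denoising step. Both concern different estimators from the ones
treated here.

Several of our ingredients are familiar. That estimation error matters less in
an instrument than in a regressor is a standard lesson about two-step
estimators \citep[Section 6.1]{wooldridge2010}. That the endogeneity of a
spatial lag fades when all weights are small goes back to \citet{lee2002}. The
first-order expansion of a truncated singular value decomposition in
Lemma~\ref{lem:trunc} is known \citep[see][]{vu2021}; we include a brief
derivation with a remainder in spectral norm. The rotation in
Lemma~\ref{lem:embed} is the Procrustes solution of \citet{schonemann1966}.

Removing one variable to decouple it from a function of all the variables is a
basic device of Stein's method \citep{stein1972}. The closest use of such an
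idea that we know is by \citet{lilunde2026}, who combine a leave-one-node-out
identity with the Efron--Stein inequality to control the mean response of an
autoregression on a sparse graphon. They also rely on contraction in the
maximum norm, and their influence kernel has the same form as the summand in
our Equation~\eqref{eq:edgesum}.

\section{Models and Estimators}

\subsection{Setup}

Let $W \in \R^{n \times p}$ and $X \in \R^{n \times d}$ be random matrices
whose rows have norm at most a constant $K$, with $p$ and $d$ fixed. Write
$\cF = \sigma(W,X)$ and $P = XX^\top$, and let $s_d$ be the $d$-th largest
eigenvalue of $P$.

\begin{definition}[Network model] \label{def:network}
The adjacency matrix $A$ is symmetric and non-negative. Given $\cF$, its
entries on and above the diagonal are independent, with
$\bbE[A_{ij} \mid \cF] = P_{ij}$ for $i \neq j$ and
$\bbE[A_{ii} \mid \cF] \le P_{ii}$. The \emph{edge noise} is $E = A - P$.
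\end{definition}

The condition on the diagonal allows self-loops to be either kept or deleted.
Note that $P$ is entrywise non-negative. Its row sums $\dt_i$ are assumed
positive, and we put $\Dt = \diag(\dt_1,\dots,\dt_n)$ and
$\delta = \min_i \dt_i$. The row normalizations of $A$ and $P$ are $G$ and
$\Gt$.

\subsection{Two Models of Contagion}

The responses obey Equation~\eqref{eq:model}, with $T = G$ under peer contagion
and $T = \Gt$ under latent contagion. In both cases we call the coefficient
vector $\beta = (\beta_0, \beta_w^\top, \beta_x^\top, \beta_y)^\top$. It is
fixed, and $|\beta_y| < 1$. The errors $\eps_i$ are i.i.d.\ from a fixed
distribution with mean zero and variance $\sigma^2 \in (0,\infty)$, and are
independent of $(A,W,X)$. With $\mu = \one\beta_0 + W\beta_w + X\beta_x$, whose
entries are bounded, we have $Y = (I - \beta_y T)^{-1}(\mu + \eps)$.

\subsection{Estimators}

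The adjacency spectral embedding is $\Xh = \widehat U \widehat S^{1/2}$, where
$\widehat S$ holds the $d$ largest singular values of $A$ and $\widehat U$ the
corresponding left singular vectors. Let $\Ph = \Xh\Xh^\top$, and let $\Gh$ be
its row normalization.

\begin{definition}[Two-stage least squares] \label{def:tsls}
Given a \emph{working pair} $(T',X')$, let $Z' = [\,\one \;\, W \;\, X' \;\, T'Y\,]$.
Let $H'$ consist of the columns of
\[
  [\, W \;\; X' \;\; T'W \;\; T'X' \;\; T'^2 W \;\; T'^2 X' \,]
\]
indexed by a set $J$, and let $M'$ be the orthogonal projection onto their
span. The associated estimator is
$\gamma(T',X') = (Z'^\top M' Z')^{-1} Z'^\top M' Y$.
\end{definition}

The peer and latent contagion estimators are $\widehat\beta = \gamma(G,\Xh)$
and $\widehat\theta = \gamma(\Gh,\Xh)$. We write $Z,H,M$ for the matrices of
the oracle pair $(G,X)$, and $\Zt,\Ht,\Mt$ for those of $(\Gt,X)$.

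The embedding estimates $X$ only up to an orthogonal matrix $Q$. Setting
$Q_Z = \diag(I_{p+1}, Q^\top, 1)$, we have
\begin{equation} \label{eq:rotate}
  Q_Z \, \gamma(T',\Xh) = \gamma(T',\Xh Q),
\end{equation}
because rotating $\Xh$ leaves the span of the instruments unchanged. This
presumes that $J$ keeps or drops each block involving $X'$ as a whole. If $J$
splits a block, its columns are understood to be selected after rotation, which
is also the stage at which Hayes and Levin match feasible and oracle
instruments.

\subsection{Main Results}

The assumptions are stated at the start of the Appendix, where we also derive
them from those of \citet{hayes2026}. Our first theorem contains their
Theorems 1--4.

\begin{theorem}[Either estimator under either model] \label{thm:clt}
Suppose that Assumptions~\ref{as:edges} and~\ref{as:instruments} hold, under
peer or latent contagion. Let $J$ be either the set $J_0$ of
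Assumption~\ref{as:instruments} or the set of all columns. Then there are
orthogonal matrices $Q$ such that, for each
$\widehat\gamma \in \{\widehat\beta, \widehat\theta\}$ and each
$\Omega_n \in \{ Z^\top M Z/n, \ \Zt^\top \Mt \Zt/n \}$,
\[
  \sqrt{n}\, \Omega_n^{1/2} \left( Q_Z \widehat\gamma - \beta \right)
  \to \mathcal{N}(0, \sigma^2 I)
\]
in distribution. The two choices of $\Omega_n$ differ by $o_p(1)$. If they
converge in probability to a constant matrix $\Omega$, then
$\sqrt{n}(Q_Z \widehat\gamma - \beta) \to \mathcal{N}(0,\sigma^2\Omega^{-1})$.
\end{theorem}

Our second theorem is their Theorem 5. It concerns the projection parameters
\[
  \tau = (\bbE Z^\top Z)^{-1} \bbE Z^\top Y
  \quad\text{and}\quad
  \widetilde\tau = (\bbE \Zt^\top \Zt)^{-1} \bbE \Zt^\top Y .
\]

\begin{theorem}[Projection equivalence] \label{thm:proj}
Suppose that Assumption~\ref{as:proj} holds, under peer or latent contagion.
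Then $\|\tau - \widetilde\tau\|$, $\|\tau - \beta\|$ and
$\|\widetilde\tau - \beta\|$ are all $o(n^{-1/2})$.
\end{theorem}

\begin{remark}[Reading the original statements]
We have made a few points explicit. The limiting covariances in
\citet{hayes2026} are written without the normalization by $n$, which we
restore. Their proofs use the conditional independence of the edge noise from
$W$ and $\eps$, and the exogeneity of $\eps$, which we have put into the model.
Their estimators are defined with all instruments, while their assumptions
refer to a subset, so we cover both. Their latent operator appears both with
and without its diagonal, and Remark~\ref{rem:diag} shows that the choice is
immaterial. Finally, their Theorem 5 treats the correctly specified projection
parameter as exactly equal to $\beta$. Since the spatial lag is endogenous,
this holds only asymptotically (Remark~\ref{rem:bias}), so we bound each of the
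three distances.
\end{remark}

Theorem~\ref{thm:clt} is proved in
Appendices~\ref{apx:technical}--\ref{apx:clt}. Theorem~\ref{thm:proj} is proved
in Appendix~\ref{apx:proj}, which can be read on its own.

\section{Discussion}

The proof shows what smoothing requires of an estimate $\Xh\Xh^\top$ of $P$:
its error should obey the three bounds in Definition~\ref{def:negligible}. Our
verification of these bounds does not use the non-negativity of $A$.
Theorem~\ref{thm:clt} therefore also holds when $\widehat\theta$ is computed
from a noisy symmetric measurement $N$ of the network, provided that $N - P$
meets the independence, centering and moment conditions placed on $E$, and that
$\eps$ is independent of $(A,N,W,X)$.

One of the conditions we drop is restrictive. Since $s_d \le K^2 n$,
Assumption 4 of \citet{hayes2026}, which they impose for $\widehat\theta$,
forces the edge variances to tend to zero. Assumption~\ref{as:edges} below
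holds for any bounded edges once $\delta / n^{3/4} \to \infty$. We do keep
their requirement that $X^\top X/n$ be well conditioned, so the results remain
results about dense networks.

\appendix
\section*{Appendix}

Theorem~\ref{thm:clt} rests on one condition on the edges and one on the
instruments.

\begin{assumption} \label{as:edges}
There are numbers $\eta = \eta_n$ such that
$\bbE[E_{ij}^4 \mid \cF] \le \eta^4$ for all $i,j$, and
$\eta\, n^{3/4} = o_p(\delta)$.
\end{assumption}

\begin{assumption} \label{as:instruments}
There is a fixed set $J_0$, containing the columns of $W$ and $X$, such that
for $J = J_0$ and the correctly specified pair $(T',X') = (T,X)$, both
$\sigma_{\min}(H'^\top H'/n)$ and $\sigma_{\min}(H'^\top Z'/n)$ are bounded
below.
\end{assumption}

Because $X$ is a submatrix of these instruments, and because
$\delta \le K^2 n$, Assumption~\ref{as:instruments} gives
\begin{equation} \label{eq:sd}
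  n / s_d = O_p(1) \quad\text{and}\quad \delta / s_d = O_p(1).
\end{equation}

Both assumptions hold in the setting of each of Theorems 1--4 of
\citet{hayes2026}. Their Assumption 5 or 6, according to the model, supplies
bounded covariates and our Assumption~\ref{as:instruments}. By
Equation~\eqref{eq:sd}, the condition number $\kappa = \|P\|/s_d \ge 1$ is then
$O_p(1)$. Their noise entries $\xi$ are $(\nu,b)$-sub-gamma, meaning that
$\log \bbE e^{\pm t\xi} \le t^2\nu/\{2(1-bt)\}$ for $0 < t < 1/b$. Taking
$t = (\nu+b^2)^{-1/2}/2$ gives
$\bbE \xi^4 \le 24\, t^{-4}\, \bbE \cosh(t\xi) \le C(\nu+b^2)^2$. So we may
take $\eta^2 = C(1+\nu+b^2)$, where the $1$ allows for deleted self-loops.
Their Assumption 3 says that
$\max_i \|X_i\|^2 = O_p(\kappa^2(\nu+b^2)\log^2 n)$. The left side is at least
$s_d/n$, so $\eta^2 = O_p((\nu+b^2)\log^2 n)$. The first condition of their
Assumption 2, namely $\kappa(\nu+b^2) n^{3/2}\log^2 n = o(\delta^2)$, now gives
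our Assumption~\ref{as:edges}.

For Theorem~\ref{thm:proj} we use their Assumptions 7--9, which we gather into
one.

\begin{assumption} \label{as:proj}
The matrix $\bbE \Zt^\top \Zt / n$ has an invertible limit. There are numbers
$\nu = \nu_n$ such that $\bbE[E_{ij}^2 \mid \cF] \le \nu$ for all $i,j$, and
$\nu \sum_i \bbE\, \dt_i^{-2} = o(n^{-1/2})$.
\end{assumption}

In Appendices~\ref{apx:technical}--\ref{apx:clt}, Assumptions~\ref{as:edges}
and~\ref{as:instruments} are in force, and we freely restrict to events whose
probability tends to one.

\section{Technical Results} \label{apx:technical}

A row-stochastic matrix can have a large spectral norm. For $\Gt$ this does not
happen, because its entries are uniformly small. Write
$S = (I - \beta_y \Gt)^{-1}$.

\begin{lemma} \label{lem:flat}
We have $\max_{i,j} \Gt_{ij} \le K^2/s_d = O_p(1/n)$. Moreover, $\|\Gt\|_F$,
$\|\Gt S\|_F$ and $\|S\|$ are $O_p(1)$.
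\end{lemma}

\begin{proof}
Let $m_i = \max_j P_{ij}$, so that $m_i \le K\|X_i\|$. Since $P$ is entrywise
non-negative,
\[
  s_d\, m_i^2 / K^2 \le s_d \|X_i\|^2 \le \|X X_i\|^2
  = \sum_j P_{ij}^2 \le m_i \dt_i ,
\]
which is the first claim. Each row of $\Gt^k$, $k \ge 1$, is an average of rows
of $\Gt$. Hence the entries of $\Gt S = \sum_{k \ge 1} \beta_y^{k-1}\Gt^k$ are
also $O_p(1/n)$, uniformly. This bounds both Frobenius norms, and
$S = I + \beta_y \Gt S$.
\end{proof}

We next name the three properties of the noise that the proof uses.

\begin{definition} \label{def:negligible}
A \emph{test vector} is a function $u \in \R^n$ of $(W,X,\eps)$ with
$\|u\| = O_p(\sqrt n)$. A random $n \times n$ matrix $F$ is \emph{negligible}
if
\[
  \|F\| = o_p(\delta n^{-1/4}), \qquad
  \|F\one\|_\infty = o_p(\delta), \qquad
  u^\top F w = o_p(\delta \sqrt n),
\]
the last for each pair of test vectors $u,w$.
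\end{definition}

A sum of two negligible matrices is negligible, and so is any matrix of
spectral norm $o_p(\delta n^{-1/2})$. In the next proof we use the theorem of
\citet{latala2005}: there is a universal constant $C$ such that every matrix
$\xi$ with independent mean-zero entries obeys
\[
  \bbE\|\xi\| \le C \Big\{ \max_i \Big(\sum_j \bbE\xi_{ij}^2\Big)^{1/2}
  + \max_j \Big(\sum_i \bbE\xi_{ij}^2\Big)^{1/2}
  + \Big(\sum_{i,j} \bbE\xi_{ij}^4\Big)^{1/4} \Big\}.
\]

\begin{lemma} \label{lem:noise}
If $L_1$ and $L_2$ are $\cF$-measurable orthogonal projections, then
$L_1 E L_2$ is negligible. In particular, $A - P$ is negligible.
\end{lemma}

\begin{proof}
Take all expectations given $(W,X,\eps)$. The matrix $\bbE E$ is diagonal with
norm at most $\eta$, and the entries of $\xi = E - \bbE E$ have fourth moments
at most $16\eta^4$. Applying Lata{\l}a's theorem to the upper and the strictly
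lower triangle of $\xi$ gives
$\|E\| = O_p(\eta\sqrt n) = o_p(\delta n^{-1/4})$.

For fixed $u$ and $w$, we can write
$u^\top \xi w = \sum_{i \le j} c_{ij}\xi_{ij}$ with
$\sum c_{ij}^2 \le 2\|u\|^2\|w\|^2$. The summands are independent and centered,
so the fourth moment of the sum is at most $48\eta^4 (\sum c_{ij}^2)^2$. Adding
back $\bbE E$ and replacing $u,w$ by $L_1u, L_2w$,
\[
  \bbE (u^\top L_1 E L_2 w)^4 \le C \eta^4 \|u\|^4 \|w\|^4 .
\]
For test vectors, this gives
$u^\top L_1 E L_2 w = O_p(\eta n) = o_p(\delta\sqrt n)$. Taking $w = \one$ and
summing over the standard basis vectors $u$ gives
$\bbE\|L_1 E L_2 \one\|_\infty^4 \le C\eta^4 n^3 = o_p(\delta^4)$.
\end{proof}

\section{Estimating the Latent Positions} \label{apx:embed}

\begin{lemma} \label{lem:trunc}
The matrix $\Ph - P$ is negligible.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:noise} and Equation~\eqref{eq:sd}, we may assume that
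$\|E\| \le s_d/3$. By Weyl's inequality, $A$ then has $d$ eigenvalues of at
least $2s_d/3$, and the rest have modulus at most $\|E\|$. Thus $\Ph$ is the
part of the spectral decomposition of $A$ belonging to the former. Put
$R = A - \Ph$ and $F = \Ph - P = E - R$. Then
\[
  R\Ph = 0, \qquad \|R\| \le \|E\|, \qquad \|F\| \le 2\|E\|, \qquad
  \|\Ph^+\| \le 3/(2s_d).
\]
Let $\Pi = PP^+$ be the projection onto the column space of $X$, and let
$\Pi_\perp = I - \Pi$. From $R\Ph = 0$ and $\Pi_\perp P = 0$ we obtain
\[
  R\Pi = -RFP^+
  \quad\text{and}\quad
  \Pi_\perp F \Pi_\perp = \Pi_\perp \Ph\Ph^+\Ph\, \Pi_\perp
  = \Pi_\perp F \Ph^+ F \Pi_\perp .
\]
Both matrices therefore have norm at most
$6\|E\|^2/s_d = o_p(\delta n^{-1/2})$. So the last three terms of
\[
  F = E\Pi + \Pi E \Pi_\perp - R\Pi - (R\Pi)^\top \Pi_\perp
      + \Pi_\perp F \Pi_\perp
\]
are negligible. The first two are negligible by Lemma~\ref{lem:noise}.
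\end{proof}

\begin{lemma} \label{lem:embed}
There are orthogonal matrices $Q$, depending only on $(A,X)$, such that
$\|\Xh Q - X\| = o_p(n^{1/4})$ and $u^\top(\Xh Q - X) = o_p(\sqrt n)$ for each
test vector $u$.
\end{lemma}

\begin{proof}
Let $F = \Ph - P$, $\Sigma = X^\top X/n$ and $\Gamma = X^\top \Ph X/n^2$. The
columns of $X$ are test vectors and $\delta \le K^2 n$, so
Lemma~\ref{lem:trunc} gives $\Gamma = \Sigma^2 + o_p(n^{-1/2})$. Both $\Sigma$
and $\Sigma^{-1}$ are $O_p(1)$, and the inverse square root is Lipschitz on
compact sets of positive definite matrices. Hence
$\Gamma^{-1/2} = \Sigma^{-1} + o_p(n^{-1/2})$. The matrix
$Q = n^{-1}\Xh^\top X \Gamma^{-1/2}$ satisfies $Q^\top Q = I$, and
\[
  \Xh Q - X = n^{-1}\Ph X \Gamma^{-1/2} - X
  = n^{-1} F X \Gamma^{-1/2} + X(\Sigma\Gamma^{-1/2} - I).
\]
The last term has norm $o_p(1)$. For the other, Lemma~\ref{lem:trunc} gives
$n^{-1}\|FX\| = o_p(n^{1/4})$ and $n^{-1}u^\top F X = o_p(\sqrt n)$.
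\end{proof}

\section{Controlling the Averaging Operators} \label{apx:operators}

\begin{lemma} \label{lem:normalize}
Let $T' \in \{G, \Gt, \Gh\}$. Then $\|T' - \Gt\| = o_p(n^{-1/4})$. Moreover,
$u^\top (T' - \Gt) w = o_p(\sqrt n)$ for each pair of test vectors with
$\|u\|_\infty = O_p(1)$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:noise} and~\ref{lem:trunc}, $T'$ is the row normalization of
$P + F$ for a negligible $F$. The vector $f = \Dt^{-1}F\one$ of relative degree
errors obeys $\|f\|_\infty = o_p(1)$ and $\|f\| = o_p(n^{1/4})$. The row sums
of $P + F$ are $\dt_i(1+f_i)$, so $\Delta = T' - \Gt$ satisfies
\begin{equation} \label{eq:normalize}
  (I + \diag f)\,\Delta = \Dt^{-1}F - (\diag f)\,\Gt .
\end{equation}
The rows of $\Gt$ have norm $O_p(n^{-1/2})$, uniformly, by
Lemma~\ref{lem:flat}. Therefore $\|(\diag f)\Gt\|_F = o_p(n^{-1/4})$, and the
first claim follows. Equation~\eqref{eq:normalize} also gives
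\[
  u^\top \Delta w = (\Dt^{-1}u)^\top F w
  - \{\Dt^{-1}(u \circ \Gt w)\}^\top F \one
  - (u \circ f)^\top \Delta w .
\]
The first two terms are $o_p(\sqrt n)$, since $\delta\Dt^{-1}u$ and
$\delta\Dt^{-1}(u \circ \Gt w)$ are test vectors. The third has modulus at most
$\|u\|_\infty \|f\| \|\Delta\| \|w\| = o_p(\sqrt n)$.
\end{proof}

\section{Convergence of the Estimators} \label{apx:clt}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Take $Q$ from Lemma~\ref{lem:embed}. Let $(T',X')$ be any working pair with
$T' \in \{G,\Gt,\Gh\}$ and $X' \in \{X, \Xh Q\}$. We compare every such pair
with the same $\cF$-measurable matrices, namely $\Ht$,
\[
  Z_0 = [\, \one \;\; W \;\; X \;\; \Gt S \mu \,]
  \quad\text{and}\quad V = \Mt Z_0 .
\]
The entries of $\Ht$ and $Z_0$ are bounded, since $\Gt$ is row-stochastic.

\paragraph{Responses and design.}
By Lemma~\ref{lem:flat}, $\Yt = S(\mu + \eps)$ is a test vector.
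Equation~\eqref{eq:model} gives $Y - \Yt = \beta_y S (T - \Gt) Y$, which has
norm $o_p(n^{-1/4})\|Y\|$ by Lemma~\ref{lem:normalize}. Hence
\begin{equation} \label{eq:Y}
  \|Y\| = O_p(\sqrt n) \quad\text{and}\quad \|Y - \Yt\| = o_p(n^{1/4}).
\end{equation}
For any matrix $L$ that is a function of $(A,W,X)$, we have
\begin{equation} \label{eq:eps}
  \bbE\big[ \|L\eps\|^2 \mid A,W,X \big] = \sigma^2 \|L\|_F^2 .
\end{equation}
In particular, $\|\Gt\Yt - \Gt S\mu\| = \|\Gt S\eps\| = O_p(1)$ by
Lemma~\ref{lem:flat}. Combining these facts with the norm bounds in
Lemmas~\ref{lem:flat}, \ref{lem:embed} and~\ref{lem:normalize},
\begin{equation} \label{eq:ZH}
  \|Z' - Z_0\| + \|H' - \Ht\| = o_p(n^{1/4}).
\end{equation}

\paragraph{The first stage.}
We claim that
\begin{equation} \label{eq:V}
  \|V\|_\infty = O_p(1), \qquad
  (V^\top V/n)^{-1} = O_p(1), \qquad
  \|M'Z_0 - V\| = o_p(n^{1/4}).
\end{equation}
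Suppose first that $J = J_0$. By Equation~\eqref{eq:ZH} for the pair $(T,X)$,
the lower bounds in Assumption~\ref{as:instruments} carry over to
$\Ht^\top\Ht/n$ and $\Ht^\top Z_0/n$. Thus $V = \Ht B$ with
$B = (\Ht^\top\Ht)^{-1}\Ht^\top Z_0 = O_p(1)$, which gives the first bound.
Since $\Ht^\top V = \Ht^\top Z_0$, we have
$\sigma_{\min}(V) \ge \sigma_{\min}(\Ht^\top Z_0)/\|\Ht\|$, which gives the
second. By Equation~\eqref{eq:ZH},
$(H'^\top H')^{-1}H'^\top Z_0 = B + o_p(n^{-1/4})$, and multiplying by $H'$
gives the third.

Now suppose that $J$ contains all columns. We have
$\Gt y = \Gt X (X^\top X)^{-1}X^\top y$ for every $y$, and $\one = \Gt\one$. So
$Z_0 = \Ht B$ for some $B = O_p(1)$, and $V = Z_0$. The first bound is
immediate. The second follows from the previous case, because projecting $Z_0$
cannot increase $\sigma_{\min}$. The third follows from
$(I - M')Z_0 = (I - M')(\Ht - H')B$.

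In either case, Equations~\eqref{eq:ZH} and~\eqref{eq:V} give
\begin{equation} \label{eq:gram}
  \|M'Z' - V\| = o_p(n^{1/4})
  \quad\text{and}\quad
  Z'^\top M' Z'/n = V^\top V/n + o_p(1).
\end{equation}

\paragraph{The second stage.}
Equation~\eqref{eq:model} reads $Y = Z'\beta + \eps + r$, where
\[
  r = (X - X')\beta_x + \beta_y (T - T')\Yt + \beta_y (T - T')(Y - \Yt).
\]
The last term has norm $o_p(1)$, by Lemma~\ref{lem:normalize} and
Equation~\eqref{eq:Y}. Applying Lemmas~\ref{lem:embed} and~\ref{lem:normalize}
to the first two, with $u$ a column of $V$, we get $\|r\| = o_p(n^{1/4})$ and
$V^\top r = o_p(\sqrt n)$. Now
\[
  Z'^\top M'(\eps + r) - V^\top \eps
  = V^\top r + (M'Z' - V)^\top r + (M'Z_0 - V)^\top \eps
    + (Z' - Z_0)^\top M'\eps .
\]
The first two terms on the right are $o_p(\sqrt n)$. The matrices $M'Z_0 - V$
and $M'$ are functions of $(A,W,X)$ and have bounded rank. So
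Equation~\eqref{eq:eps} shows that the third term is $o_p(n^{1/4})$, and that
$\|M'\eps\| = O_p(1)$, which makes the fourth term $o_p(n^{1/4})$ as well.
Since $V^\top\eps = O_p(\sqrt n)$, Equation~\eqref{eq:gram} yields
\begin{equation} \label{eq:linear}
  \gamma(T',X') - \beta = (V^\top V)^{-1}V^\top\eps + o_p(n^{-1/2}).
\end{equation}

\paragraph{Asymptotic normality.}
Fix a unit vector $a$ and let $c = V(V^\top V)^{-1/2}a$. This is an
$\cF$-measurable unit vector, and $\|c\|_\infty = O_p(n^{-1/2})$ by
Equation~\eqref{eq:V}. For each $t > 0$,
\[
  \sum_i \bbE\big[ c_i^2\eps_i^2 \, 1\{|c_i\eps_i| > t\} \mid \cF \big]
  \le \bbE\big[ \eps_1^2 \, 1\{|\eps_1| > t/\|c\|_\infty\} \mid \cF \big]
  = o_p(1).
\]
By the Lindeberg theorem, the conditional characteristic function of
$c^\top\eps$ converges in probability to that of $\mathcal{N}(0,\sigma^2)$.
Taking expectations and using the Cram\'er--Wold device,
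$(V^\top V)^{-1/2}V^\top\eps \to \mathcal{N}(0,\sigma^2 I)$.

By Equation~\eqref{eq:rotate}, the expansion~\eqref{eq:linear} applies to both
$Q_Z\widehat\beta$ and $Q_Z\widehat\theta$. By Equation~\eqref{eq:gram} for the
two oracle pairs, both choices of $\Omega_n$ equal $V^\top V/n + o_p(1)$. All
claims now follow from Slutsky's lemma.
\end{proof}

\section{Projection Equivalence} \label{apx:proj}

Until the proof of Theorem~\ref{thm:proj}, we condition on $\cF$. For a vector
$v$ that is a function of $\eps$, let
$\|v\|_* = \max_i (\bbE_\eps v_i^2)^{1/2}$, where $\bbE_\eps$ integrates over
$\eps$ alone. By Minkowski's inequality, $\|Lv\|_* \le \|L\|_\infty \|v\|_*$
for any fixed matrix $L$.

Let $\cS$ be the set of non-negative $n \times n$ matrices with row sums at
most one. We call a family $v(L)$, $L \in \cS$, of such vectors \emph{stable}
if
\[
  \|v(L)\|_* \le C
  \quad\text{and}\quad
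  \|v(L) - v(L')\|_* \le C\|L - L'\|_\infty
  \qquad\text{for all } L,L' \in \cS .
\]
We then also call the vector $v = v(G)$ stable. The constant families given by
$\mu + \eps$ and by the columns of $[\,\one \;\, W \;\, X\,]$ are stable.
Stability is preserved under multiplication by $L$ or by
$(I - \beta_y L)^{-1}$, because
$\|(I - \beta_y L)^{-1}\|_\infty \le (1 - |\beta_y|)^{-1}$ and
\[
  (I - \beta_y L)^{-1} - (I - \beta_y L')^{-1}
  = \beta_y (I - \beta_y L)^{-1}(L - L')(I - \beta_y L')^{-1}.
\]
It is also preserved under multiplication by a fixed matrix of bounded
$\|\cdot\|_\infty$ norm, such as $\Gt$ or $(I - \beta_y\Gt)^{-1}$. So under
either model, $Y$ and all columns of $Z$ and $\Zt$ are stable, with constants
that depend only on $K$, $\beta$ and $\sigma$.

\begin{lemma} \label{lem:loo}
Suppose that $\bbE[E_{ij}^2 \mid \cF] \le \nu$ for all $i,j$. If $u$ and $v$
are stable, then
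\[
  \big| \bbE\big[ u^\top (G - \Gt) v \mid \cF \big] \big|
  \le C \Big( \tr\Gt + n\nu \sum_i \dt_i^{-2} \Big).
\]
\end{lemma}

\begin{proof}
Since $\diag(A\one)G = A$, even when there are isolated nodes, we have
$\Dt(G - \Gt) = E - \diag(E\one)G$. Therefore
\begin{equation} \label{eq:edgesum}
  \bbE_\eps\, u^\top(G - \Gt)v = \sum_{i,j} \frac{E_{ij}\, g_{ij}(G)}{\dt_i},
  \qquad
  g_{ij}(L) = \bbE_\eps\big[ u_i(L)\{ v_j(L) - (Lv(L))_i \} \big].
\end{equation}
By stability and the Cauchy--Schwarz inequality, $g_{ij}$ is bounded by $C$ and
is $C$-Lipschitz for $\|\cdot\|_\infty$. Since $A$ is non-negative,
$\bbE|E_{ij}| \le 2P_{ij}$. The terms with $i = j$ thus contribute at most
$C\tr\Gt$ in expectation.

Fix $i \neq j$ and let $m = \min(\dt_i,\dt_j)$. Form $A^*$ from $A$ by
replacing $A_{ij}$ and $A_{ji}$ with $P_{ij}$, and let $d_k^*$ and $G^*$ be its
row sums and its row normalization. Then $E_{ij}$ is centered and independent
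of $A^*$, so
\[
  \bbE[E_{ij}\, g_{ij}(G)] = \bbE\big[ E_{ij}\{ g_{ij}(G) - g_{ij}(G^*) \} \big].
\]
Let $\mathcal{E}$ be the event that $d_k^* \ge \dt_k/2$ for both
$k \in \{i,j\}$. It is independent of $E_{ij}$. Each $d_k^* - \dt_k$ is a sum
of at most $n$ independent entries of $E$, all but at most one of them
centered, and so has second moment at most $n\nu$. Hence
$\Pr(\mathcal{E}^c) \le 8n\nu/m^2$.

The matrices $G$ and $G^*$ differ only in the rows $k \in \{i,j\}$, where
$d_k^*(G_k - G_k^*) = (A_k - A_k^*) - E_{ij}G_k$. So
$\|G - G^*\|_\infty \le 4|E_{ij}|/m$ on $\mathcal{E}$. Using the Lipschitz bound
on $\mathcal{E}$ and the uniform bound off it,
\[
  \frac{|\bbE[E_{ij}\, g_{ij}(G)]|}{\dt_i}
  \le \frac{C}{m} \left( \frac{\nu}{m} + \bbE|E_{ij}| \, \Pr(\mathcal{E}^c) \right)
  \le C\nu \left( \frac{1}{m^2} + \frac{nP_{ij}}{m^3} \right).
\]
To finish, sum over $i$ and $j$, using $m^{-q} \le \dt_i^{-q} + \dt_j^{-q}$ for
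$q = 2,3$, the symmetry of $P$, and $\sum_j P_{ij} = \dt_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
A matrix $L$ of rank at most $d$ has at most $d$ nonzero eigenvalues, each of
modulus at most $\|L\|_\infty$. So $|\tr L| \le d\|L\|_\infty$, and in
particular $\tr\Gt \le d$. Lemma~\ref{lem:loo} and Assumption~\ref{as:proj} now
show that, for every stable $u$ and for $T' \in \{G,\Gt\}$,
\begin{equation} \label{eq:moment}
  \bbE\, u^\top (T' - \Gt) Y = o(\sqrt n).
\end{equation}
Let $Z' = [\,\one \;\, W \;\, X \;\, T'Y\,]$. The only nonzero column of
$Z' - \Zt$ is $(T' - \Gt)Y$, and
$Z'^\top Z' - \Zt^\top\Zt = Z'^\top(Z' - \Zt) + (Z' - \Zt)^\top\Zt$. So
Equation~\eqref{eq:moment} gives
\[
  \bbE Z'^\top Z' = \bbE \Zt^\top\Zt + o(\sqrt n)
  \quad\text{and}\quad
  \bbE Z'^\top Y = \bbE \Zt^\top Y + o(\sqrt n).
\]
Since $Y = \Zt\beta + \eps + \beta_y(T - \Gt)Y$, it also gives
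\[
  \bbE \Zt^\top Y = (\bbE \Zt^\top\Zt)\beta + \bbE \Zt^\top\eps + o(\sqrt n).
\]
All coordinates of $\bbE\Zt^\top\eps$ vanish except the last, which is
\begin{equation} \label{eq:trace}
  \bbE\, \eps^\top \Gt Y = \sigma^2\, \bbE \tr\{ \Gt (I - \beta_y T)^{-1} \} .
\end{equation}
By the trace bound above, its modulus is at most $\sigma^2 d/(1 - |\beta_y|)$.
Altogether, $\bbE Z'^\top Y = (\bbE Z'^\top Z')\beta + o(\sqrt n)$, while
$(\bbE Z'^\top Z')^{-1} = O(1/n)$ by Assumption~\ref{as:proj}. Taking $T' = G$
and $T' = \Gt$ shows that $\tau$ and $\widetilde\tau$ are within $o(n^{-1/2})$
of $\beta$, and hence of each other.
\end{proof}

\begin{remark} \label{rem:bias}
The eigenvalues of $\Gt$ lie in $[0,1]$ and include $1$. So under latent
contagion the trace in Equation~\eqref{eq:trace} is positive, and
$\widetilde\tau - \beta = (\bbE\Zt^\top\Zt)^{-1}\bbE\Zt^\top\eps$ is $O(1/n)$
but not zero.
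\end{remark}

\begin{remark}[Deleting the diagonal] \label{rem:diag}
Let $G^\circ$ be $\Gt$ with its diagonal set to zero, with or without
renormalizing the rows. Both theorems remain true when the latent model and its
oracle are defined through $G^\circ$. In the setting of Theorem~\ref{thm:clt},
Lemma~\ref{lem:flat} gives $\|G^\circ - \Gt\| = O_p(1/n)$. So $G^\circ$
satisfies the conclusions of Lemma~\ref{lem:normalize} and may serve as $T$ or
$T'$ in Appendix~\ref{apx:clt}. In the setting of Theorem~\ref{thm:proj},
$G^\circ$ is an $\cF$-measurable element of $\cS$ with
$\sum_{i,j}|G^\circ_{ij} - \Gt_{ij}| \le 2\tr\Gt \le 2d$. So
Equation~\eqref{eq:moment} holds for $G^\circ$, which may again serve as $T$ or
$T'$. If $A$ has no self-loops and Assumption~\ref{as:proj} is stated for $P$
with its diagonal deleted, then the proof of Lemma~\ref{lem:loo}, which does
not use the rank of $P$, applies to that matrix. It compares $G$ with the
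renormalized $G^\circ$, and Equation~\eqref{eq:moment} follows as before.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Hayes et~al.(2025)]{hayes2025}
A.~Hayes, M.~M. Fredrickson and K.~Levin (2025).
Estimating network-mediated causal effects via principal components network
regression. \emph{Journal of Machine Learning Research} 26. arXiv:2212.12041.

\bibitem[Hayes and Levin(2026)]{hayes2026}
A.~Hayes and K.~Levin (2026).
Estimating peer effects in noisy, low-rank networks via network smoothing.
arXiv:2605.03204.

\bibitem[Kelejian and Prucha(1998)]{kelejian1998}
H.~H. Kelejian and I.~R. Prucha (1998).
A generalized spatial two-stage least squares procedure for estimating a
spatial autoregressive model with autoregressive disturbances.
\emph{Journal of Real Estate Finance and Economics} 17, 99--121.

\bibitem[Lata{\l}a(2005)]{latala2005}
R.~Lata{\l}a (2005).
Some estimates of norms of random matrices.
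\emph{Proceedings of the American Mathematical Society} 133, 1273--1282.

\bibitem[Lee(2002)]{lee2002}
L.-F. Lee (2002).
Consistency and efficiency of least squares estimation for mixed regressive,
spatial autoregressive models. \emph{Econometric Theory} 18, 252--277.

\bibitem[Li et~al.(2025)]{li2025}
W.~Li, N.~Chakraborty and R.~Lunde (2025).
Assumption-lean inference for network-linked data. arXiv:2510.00287.

\bibitem[Li and Lunde(2026)]{lilunde2026}
W.~Li and R.~Lunde (2026).
Central limit theorems and network-free inference for heterogeneous spatial
autoregressions on sparse graphons. arXiv:2610.40630.

\bibitem[Li et~al.(2026)]{lipaulawang2026}
Y.~Li, A.~de~Paula and W.~Wang (2026).
Estimating network spillovers under dense measurement error. arXiv:2607.19625.

\bibitem[Sch\"onemann(1966)]{schonemann1966}
P.~H. Sch\"onemann (1966).
A generalized solution of the orthogonal Procrustes problem.
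\emph{Psychometrika} 31, 1--10.

\bibitem[Stein(1972)]{stein1972}
C.~Stein (1972).
A bound for the error in the normal approximation to the distribution of a sum
of dependent random variables. \emph{Proceedings of the Sixth Berkeley
Symposium on Mathematical Statistics and Probability} 2, 583--602.

\bibitem[Sussman et~al.(2012)]{sussman2012}
D.~L. Sussman, M.~Tang, D.~E. Fishkind and C.~E. Priebe (2012).
A consistent adjacency spectral embedding for stochastic blockmodel graphs.
\emph{Journal of the American Statistical Association} 107, 1119--1128.

\bibitem[Vu et~al.(2021)]{vu2021}
T.~Vu, E.~Chunikhina and R.~Raich (2021).
Perturbation expansions and error bounds for the truncated singular value
decomposition. \emph{Linear Algebra and its Applications} 627.
arXiv:2009.07542.

\bibitem[Wooldridge(2010)]{wooldridge2010}
J.~M. Wooldridge (2010).
\emph{Econometric Analysis of Cross Section and Panel Data}, second edition.
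MIT Press.

\bibitem[Zhang et~al.(2026)]{zhang2026}
J.~Zhang, S.~Ye and D.~Huang (2026).
Linear regression with probabilistic networks for network-linked data.
arXiv:2610.18937.

\end{thebibliography}

\end{document}
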